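\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Sharp Finite-Sample Analysis of Explicit Averaging and Sign Averaging beyond Stable Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A comparison-based optimizer must order candidate solutions from noisy evaluations. Morinaga and Akimoto computed the probability that averaging $K$ evaluations orders two solutions correctly when the noise is stable. We extend their formula to a two-sided bound that holds whenever the difference of the two noise terms is symmetric and unimodal. The bound is valid for every sample size and every gap, needs no moments, and is an equality for stable noise. It yields the exact range of the success probability of averaging, given that of a single comparison. We then prove that sign averaging with any odd number $n>3K$ of samples is at least as reliable as explicit averaging with $K$ samples, for all such noise and all gaps. No $n<3K-1$ has this property when $K\ge2$. This is a finite-sample form of the Hodges--Lehmann efficiency bound $1/3$. For additive noise with a completely arbitrary distribution, any odd $n\ge36K+24$ suffices.
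\end{abstract}

\section{Introduction}

Evolution strategies and many other black-box optimizers see the objective function only through the order of its values. When a query returns a noisy value $f(x;\epsilon)$, this order has to be estimated. The usual remedy is \emph{explicit averaging}: each solution is evaluated $K$ times, and the sample means are compared.

Morinaga and Akimoto~\cite{MA} measure the quality of such a rule by the \emph{order estimation probability} (OEP), the probability of ordering two given solutions correctly. Their main result~\cite[Theorem~3, Corollary~4]{MA} evaluates the OEP when $f$ is linear in $\alpha$-stable noise. In the symmetric case it equals
\begin{equation}\label{eq:MA}
\Phi_\alpha\bigl(K^{1-1/\alpha}d/\gamma\bigr),
\end{equation}
where $d$ is the true gap, $\gamma$ is the scale of the noise difference, and $\Phi_\alpha$ is the distribution function with characteristic function $e^{-|t|^\alpha}$. Averaging therefore helps if $\alpha>1$ and hurts if $\alpha<1$. They also propose \emph{sign averaging}, a majority vote over single comparisons, and bound its OEP by Hoeffding's inequality~\cite[Theorem~9]{MA}. The derivation of \eqref{eq:MA} depends on stability, and the two rules are not compared theoretically at finite sample sizes.

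Beyond stable laws, much is known about the \emph{direction} of the effect of averaging. It is beneficial for symmetric log-concave noise~\cite{Proschan}, and Ibragimov~\cite{Ibragimov} treats convolutions of symmetric stable laws. A recent literature shows that averages can stochastically dominate a single observation, for Pareto-type laws~\cite{CEW,CHSZ}, convex transforms of the Cauchy law~\cite{Muller}, and L\'evy processes~\cite{LiuMao}. That one-sided dominance cannot be strict for a symmetric variable, such as the difference of two i.i.d.\ noise terms.

The closest \emph{quantitative} comparisons are those of Birnbaum~\cite{Birnbaum} and Lawrence~\cite{Lawrence}. Birnbaum shows that peakedness is preserved by sums, which compares one noise law with a rescaling of another. Lawrence compares combinations of order statistics under van Zwet's tail ordering~\cite{vanZwet} through a pathwise Jensen inequality. That inequality fails for the plain average of three observations.

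As for the choice between the two rules, Hodges and Lehmann~\cite{HL56} proved that the Pitman efficiency of the sign test relative to the $t$-test is at least $1/3$ for unimodal densities. This concerns the limit of large samples and small gaps. Minton and Price~\cite{MP} give variance-based concentration bounds for medians of variables with a nonnegative characteristic function. Doerr and Sutton~\cite{DS} show the advantage of the median in discrete noisy optimization.

We address two questions. 1) What remains of \eqref{eq:MA} when the noise is not stable? 2) How many samples does sign averaging need in order never to be worse than explicit averaging? Our contributions are as follows.
\begin{itemize}
\item In Section~\ref{sec:ave}, Theorem~\ref{thm:main} bounds the OEP on both sides for every symmetric unimodal noise difference. The bounds are \eqref{eq:MA} with $d/\gamma$ replaced by the convex and concave envelopes of a quantile transform. Corollary~\ref{cor:range} determines the exact range of the OEP.
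\item In Section~\ref{sec:sign}, Theorem~\ref{thm:three} shows that sign averaging with an odd $n>3K$ always matches explicit averaging with $K$ samples. For $K\ge2$, this is within two samples of the optimum. Theorem~\ref{thm:additive} obtains a constant factor for additive noise with no distributional assumption.
\end{itemize}
We are not aware of earlier versions of these statements. Classical ingredients are credited where they are used.

\section{Averaging Analysis}\label{sec:ave}

\subsection{Symmetric Unimodal Distribution}

\begin{definition}
A real random variable is \emph{symmetric unimodal} (SU) if its law is symmetric about $0$ and its distribution function is concave on $[0,\infty)$. A variable $A$ is \emph{more peaked} than $B$ if $\Pr[|A|\le t]\ge\Pr[|B|\le t]$ for all $t\ge0$.
\end{definition}

An SU law is a mixture of an atom at $0$ and uniform laws on symmetric intervals. We use three known facts; see also~\cite{DJ}.

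\begin{proposition}[Wintner; Hodges and Lehmann~\cite{HL54}; Birnbaum~\cite{Birnbaum}]\label{prop:known}
\leavevmode
\begin{enumerate}
\item A sum of independent SU variables is SU.
\item The difference of two i.i.d.\ variables with a unimodal density is SU.
\item Let $(A_k)$ and $(B_k)$ be two finite sequences of independent SU variables. If $A_k$ is more peaked than $B_k$ for each $k$, then $\sum_kA_k$ is more peaked than $\sum_kB_k$.
\end{enumerate}
\end{proposition}

Atoms at $0$ are allowed in 3). Indeed, if $W$ is SU, then $\Pr[|x+W|\le t]$ is nonincreasing in $|x|$. By 1), the summands can therefore be exchanged one at a time.

\subsection{Problem Statement}

Let $h$ be the ground-truth objective. Fix two solutions with gap $d=h(x_2)-h(x_1)>0$, and write the difference of two independent queries as
\begin{equation}
f(x_1;\epsilon_1)-f(x_2;\epsilon_2)=Z-d .
\end{equation}
Repeated queries produce i.i.d.\ copies $Z_1,Z_2,\dots$ of the \emph{noise difference} $Z$.

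\begin{assumption}\label{asm:su}
$Z$ is SU and has a continuous distribution function $F$.
\end{assumption}

By Proposition~\ref{prop:known}, Assumption~\ref{asm:su} holds in two common situations. In the first, $f(x;\epsilon)-h(x)$ has an SU density, which may depend arbitrarily on $x$. In the second, the noise is additive and has a unimodal density, which may be skewed. In particular, the model of~\cite{MA} is covered when its noise is symmetric or additive. Neither linearity in $\epsilon$ nor any moment is required.

\subsection{OEP}

\begin{definition}
Let $\bar Z_K=(Z_1+\dots+Z_K)/K$. The OEP of explicit averaging is $P_K=\Pr[\bar Z_K<d]$. We write $p=P_1$ for the OEP of a single comparison.
\end{definition}

Under Assumption~\ref{asm:su} we have $p=F(d)>1/2$. If $p=1$, then $P_K=1$ for every $K$, so we suppose $p<1$.

A \emph{weight vector} is a finite vector $w$ with nonnegative entries that sum to $1$. For a distribution function $G$, let $G_w$ be that of $\sum_kw_kX_k$, where the $X_k$ are i.i.d.\ with law $G$. We write $G_K$ in the case of $K$ equal weights. Thus $P_K=F_K(d)$.

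The key step is that an affine comparison on the positive half-line survives averaging. The proof is in Appendix~\ref{app:affine}.

\begin{lemma}[Affine comparison]\label{lem:affine}
Let $F$ and $G$ be continuous SU distribution functions, $b\ge0$, and $c>0$. If $F(t)\le G(b+ct)$ for all $t\ge0$, then
\[
F_w(t)\le G_w(b+ct)
\]
for all $t\ge0$ and all weight vectors $w$.
\end{lemma}

Now fix any continuous SU distribution function $G$ as a \emph{reference}. On $I=\{t\ge0:F(t)<1\}$, define
\begin{equation}
\psi(t)=G^{-1}(F(t)).
\end{equation}
By concavity, $F$ and $G$ increase strictly on $[0,\infty)$ until they reach $1$. Hence $\psi$ is well defined and increasing, and $\psi(0)=0$. Its lower convex and upper concave envelopes are
\begin{align*}
\psi_-(t)&=\sup\{\ell(t):\ell\text{ affine},\ \ell\le\psi\text{ on }I\},\\
\psi_+(t)&=\inf\{\ell(t):\ell\text{ affine},\ \ell\ge\psi\text{ on }I\},
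\end{align*}
with $\inf\emptyset=\infty$ and $G_w(\infty)=1$. Our main result is proved in Appendix~\ref{app:main}.

\begin{theorem}[OEP over SU distribution]\label{thm:main}
Let $F$ and $G$ be continuous SU distribution functions. For every weight vector $w$ and every positive $t\in I$,
\begin{equation}\label{eq:sandwich}
G_w(\psi_-(t))\le F_w(t)\le G_w(\psi_+(t)).
\end{equation}
In particular, let Assumption~\ref{asm:su} hold and take $G=\Phi_\alpha$ with any $\alpha\in(0,2]$. Then, for every $K\ge1$,
\begin{equation}\label{eq:stable}
\Phi_\alpha\bigl(K^{1-\frac1\alpha}\psi_-(d)\bigr)\le P_K\le\Phi_\alpha\bigl(K^{1-\frac1\alpha}\psi_+(d)\bigr).
\end{equation}
\end{theorem}

Theorem~\ref{thm:main} has the following consequences.
\begin{itemize}
\item If $Z$ is $\alpha$-stable with scale $\gamma$, then $\psi_\pm(t)=t/\gamma$. Both sides of \eqref{eq:stable} equal \eqref{eq:MA}.
\item If $\psi$ is concave, then $Z$ has heavier tails than the reference in van Zwet's sense, and
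\begin{equation}\label{eq:concave}
P_K\le G_K\bigl(G^{-1}(p)\bigr).
\end{equation}
If $\psi$ is convex, the inequality is reversed. Thus, between two noise laws that are equally hard for a single comparison, the heavier-tailed one is at least as hard for every $K$.
\item If $\psi$ is concave for $G=\Phi_\alpha$, then $P_K\le p$ when $\alpha=1$, and $P_K<p$ for all $K\ge2$ when $\alpha<1$. When $\alpha=2$, we get $P_K\le\Phi(\sqrt K\,\Phi^{-1}(p))$, where $\Phi$ is the standard normal distribution function. This last case includes logistic and Laplace $Z$~\cite{vanZwet}.
\item If $\Pr[|Z|>t]$ is of exact order $t^{-\alpha}$ with $\alpha<2$, then $\psi(t)$ is of exact order $t$ as $t\to\infty$. Hence $0<\psi_-(d)\le\psi_+(d)<\infty$, and both bounds in \eqref{eq:stable} are nontrivial without any convexity of $\psi$.
\end{itemize}

For the linear model of~\cite{MA}, the theorem can be applied directly to the noise components. The next two corollaries are proved in Appendix~\ref{app:cor}.

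\begin{corollary}[OEP over linear noise]\label{cor:linear}
Let $f(x;\epsilon)=h(x)+\sum_{j=1}^Mg_j(x)\xi_j$, where the $\xi_j$ are i.i.d.\ with a continuous SU distribution function $F^\xi$. Put
\[
\gamma_r=\Bigl(\sum_{i=1}^2\sum_{j=1}^M|g_j(x_i)|^r\Bigr)^{1/r},
\]
and suppose that $\gamma_1>0$ and $F^\xi(d/\gamma_1)<1$. Let $\psi=\Phi_\alpha^{-1}\circ F^\xi$ and $d_\pm=\gamma_1\psi_\pm(d/\gamma_1)$. Then
\[
\Phi_\alpha\bigl(K^{1-\frac1\alpha}d_-/\gamma_\alpha\bigr)\le P_K\le\Phi_\alpha\bigl(K^{1-\frac1\alpha}d_+/\gamma_\alpha\bigr).
\]
\end{corollary}

For $F^\xi=\Phi_\alpha$ we have $d_\pm=d$, which is~\cite[Corollary~4]{MA}. Choosing a uniform or Laplace reference instead gives bounds that depend only on $p$ and $K$.

\begin{corollary}[Exact range of the OEP]\label{cor:range}
Under Assumption~\ref{asm:su},
\begin{equation}\label{eq:range}
\frac{1+(2p-1)^K}{2}\le P_K\le\frac1{K!}\sum_{0\le j\le Kp}(-1)^j\binom Kj(Kp-j)^K .
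\end{equation}
For each $p\in(1/2,1)$, uniform $Z$ attains the upper bound, and every value strictly between the bounds occurs. If $Z$ also has a log-concave density, then
\begin{equation}\label{eq:laplace}
P_K\ge\Pr\bigl[Y_1+\dots+Y_K\le-K\log(2-2p)\bigr],
\end{equation}
where the $Y_k$ are i.i.d.\ with density $e^{-|y|}/2$. Laplace $Z$ attains this bound.
\end{corollary}

For example, if $p=0.9$, then $P_2$ lies between $0.82$ and $0.98$. For log-concave noise it lies between $0.947$ and $0.98$.

\section{Sign Averaging}\label{sec:sign}

Corollary~\ref{cor:range} limits what explicit averaging can achieve for a given $p$. The OEP of sign averaging is a function of $p$ alone. We can therefore compare the two rules uniformly over the noise.

\subsection{Problem Statement}

Throughout, $n=2m+1$ is odd.

\begin{definition}
The OEP of sign averaging with $n$ samples is
\[
Q_n=\Pr\Bigl[\sum_{k=1}^n\sign(Z_k-d)<0\Bigr].
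\]
\end{definition}

For real $m\ge0$ and $x\in[0,1]$, let
\[
B_m(x)=\frac{\int_0^x(1-y^2)^m\,dy}{\int_0^1(1-y^2)^m\,dy}.
\]
Put $a=2p-1$. The median of $n$ uniform variables on $[0,1]$ has the $\mathrm{Beta}(m+1,m+1)$ law. Hence, under Assumption~\ref{asm:su},
\begin{equation}\label{eq:Q}
Q_n=\Pr[\mathrm{Bin}(n,p)\ge m+1]=\tfrac12+\tfrac12B_m(a).
\end{equation}

\subsection{OEP}

Let $U_1,U_2,\dots$ be i.i.d.\ uniform on $[-1,1]$, and let $\bar U_K$ be the mean of the first $K$. The next lemma, proved in Appendix~\ref{app:beta}, handles the extremal case of Corollary~\ref{cor:range}.

\begin{lemma}[Mean of uniform variables]\label{lem:beta}
For every $K\ge1$, every real $m\ge3K/2$, and every $x\in[0,1]$,
\[
\Pr[|\bar U_K|\le x]\le B_m(x).
\]
\end{lemma}

The following theorem is proved in Appendix~\ref{app:three}.

\begin{theorem}[Sign averaging versus explicit averaging]\label{thm:three}
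Under Assumption~\ref{asm:su}, for every $K\ge1$ and every gap $d$,
\begin{equation}
Q_n\ge P_K\qquad\text{for all odd }n>3K .
\end{equation}
Conversely, if $K\ge2$ and $Q_n\ge P_K$ holds at all gaps for uniform $Z$, then $n\ge3K-1$. For $K=2$, it forces $n\ge7$.

If, in addition to Assumption~\ref{asm:su}, $\Phi^{-1}\circ F$ is concave on $I$, then every odd $n>2K$ suffices. For normal $Z$, $n\ge2K-1$ is necessary.
\end{theorem}

Equivalently, for every continuous SU law and every odd $n>3K$, the median of $n$ observations is more peaked than the mean of $K$ observations. The Hodges--Lehmann constant thus holds at all sample sizes and all deviation levels, without a finite variance.

There is no guarantee in the opposite direction. For Cauchy $Z$, $P_K=p<Q_3$ for all $K$.

\subsection{Arbitrary Additive Noise}

For additive noise, Assumption~\ref{asm:su} can be dropped at the cost of a larger constant. The noise may be skewed, multimodal, or discrete. The proof is in Appendix~\ref{app:additive}.

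\begin{theorem}[OEP over arbitrary additive noise]\label{thm:additive}
Let $f(x;\epsilon)=h(x)+\xi$, where $\xi$ is any real random variable whose law does not depend on $x$. Then $Q_n\ge P_K$ for every $K\ge1$, every gap, and every odd $n\ge36K+24$. The factor $36$ cannot be replaced by any number below $2\log4/\log(4/3)\approx9.64$, whatever the additive constant.
\end{theorem}

\section{Discussion}

\subsection{Role of the Assumptions}

Symmetry alone is not enough for Corollary~\ref{cor:range} or Theorem~\ref{thm:three}. Let $K\ge2$ and $d<d'<Kd/(K-1)$. Let $Z$ take each of the values $\pm d'$ with probability $q<1/2$, and let $Z=0$ otherwise. Then $P_K=1-q^K>3/4$, whereas $Q_n\to1/2$ as $q\to1/2$ for any fixed $n$. A slight smoothing gives a continuous example.

Concavity is also the right condition on $\psi$ in \eqref{eq:concave}. Let $\varphi$ be odd and $C^2$, with $\varphi'>0$ and $\varphi''(R)<0$ for some $R>0$. Let $X$ have density proportional to $e^{-\kappa|x|}$ on $[-R,R]$. For large $\kappa$, both $X$ and $Z=\varphi(X)$ are SU, and $\psi=\varphi^{-1}$.

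Take $t<R$ close to $R$. The event $\bar Z_2\ge\varphi(t)$ confines $X_1$ and $X_2$ to an interval on which $\varphi$ is strictly concave. It is therefore contained in $\{\bar X_2\ge t\}$ and has strictly smaller probability. So \eqref{eq:concave} fails at $K=2$ and $d=\varphi(t)$.

\subsection{Asymmetric Noise Difference}

If $Z$ is asymmetric, \eqref{eq:sandwich} remains true when the envelopes are formed from increasing lines $\ell$ with $F\le G\circ\ell$, or $F\ge G\circ\ell$, on all of $\R$. This follows at once from the quantile coupling. It is the classical Jensen argument, as in~\cite{Muller}, and it is exact for skewed stable laws. For symmetric laws with full support, however, such a line exists only if $\psi$ stays within a bounded distance of a linear function. The content of Theorem~\ref{thm:main} is that the half-line suffices.

One asymmetric case in~\cite{MA} needs a correction. In the parametrization used there, the mean of $K$ copies of $\mathbf S(1,\beta,\gamma,\delta)$ has law $\mathbf S(1,\beta,\gamma,\delta+\frac2\pi\beta\gamma\log K)$, as the characteristic function shows. Lemma~2 and Theorem~3 of~\cite{MA} omit this drift. If $\alpha=1$ and the noise difference is skewed, the OEP thus tends to $0$ or $1$ and is not constant in $K$. The symmetric formula \eqref{eq:MA} is unaffected.

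\section{Conclusion}

The stable formula for the OEP of explicit averaging is the equality case of a two-sided bound for all symmetric unimodal noise differences. For a given single-comparison OEP, uniform noise is the most favorable to averaging. Even then, sign averaging matches it with three times the sample size plus at most two samples, and the factor three is optimal.

Some questions remain. For $K\ge3$, Theorem~\ref{thm:three} leaves two consecutive odd candidates for the least sufficient $n$. The best factor in Theorem~\ref{thm:additive} is only located between $9.6$ and $36$. For asymmetric noise differences, we have not improved on the classical Jensen bound.

\appendix

\subsection{Proof of Lemma~\ref{lem:affine}}\label{app:affine}

\begin{proof}
Let $Z_k$ be i.i.d.\ with law $F$, and let $X_k$ be i.i.d.\ with law $G$. Define the soft-thresholded variables
\[
Y_k=\frac1c\,\sign(X_k)\max\{|X_k|-b,0\}.
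\]
Each $Y_k$ is symmetric, and $\Pr[Y_k\le t]=G(b+ct)$ for $t\ge0$. This function of $t$ is concave, so $Y_k$ is SU. By hypothesis, $Y_k$ is more peaked than $Z_k$. Proposition~\ref{prop:known} and symmetry give
\[
F_w(t)\le\Pr\Bigl[\sum_kw_kY_k\le t\Bigr],\qquad t\ge0 .
\]
Moreover, $X_k\le b+cY_k$ for every value of $X_k$. Since the weights are nonnegative and sum to $1$, the event $\sum_kw_kY_k\le t$ implies $\sum_kw_kX_k\le b+ct$. The latter event has probability $G_w(b+ct)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Write $I=[0,\omega)$ with $\omega\le\infty$, and note that $G_w$ is continuous.

\emph{Upper bound.} Let $\ell(s)=b+cs$ satisfy $\ell\ge\psi$ on $I$. Then $b\ge\psi(0)=0$. If $c<0$, then $\omega<\infty$. As $\psi$ is increasing, the constant $\ell(\omega)$ is then a smaller majorant. So we may assume $c\ge0$, and, after an arbitrarily small increase, $c>0$.

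We have $F(s)\le G(b+cs)$ on $I$. If $\omega<\infty$, continuity gives $G(b+c\omega)=1$, so the inequality holds for all $s\ge0$. Lemma~\ref{lem:affine} yields $F_w(t)\le G_w(\ell(t))$. Now take the infimum over $\ell$.

\emph{Lower bound.} Let $\ell(s)=cs-b$ satisfy $\ell\le\psi$ on $I$, so that $b\ge0$. If $\ell(t)\le0$, then $G_w(\ell(t))\le1/2\le F_w(t)$. Otherwise $c>0$. We have $G(cs-b)\le F(s)$ for all $s\ge0$, because $F=1$ on $[0,\infty)\setminus I$. Hence
\[
G(u)\le F(b/c+u/c),\qquad u\ge0 .
\]
Apply Lemma~\ref{lem:affine} with $F$ and $G$ exchanged, at $u=\ell(t)$. This gives $G_w(\ell(t))\le F_w(t)$. Now take the supremum over $\ell$.

Finally, for $G=\Phi_\alpha$, characteristic functions show that
\begin{equation}\label{eq:Gw}
G_w(u)=\Phi_\alpha(u/\|w\|_\alpha),\qquad\|w\|_\alpha=\Bigl(\sum_kw_k^\alpha\Bigr)^{1/\alpha}.
\end{equation}
For equal weights, $\|w\|_\alpha=K^{1/\alpha-1}$, which proves \eqref{eq:stable}.
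\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:linear} and~\ref{cor:range}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
By symmetry, $\bar Z_K/\gamma_1$ is distributed as a weighted mean of $2MK$ independent copies of $\xi_1$. Each weight $|g_j(x_i)|/(K\gamma_1)$ occurs $K$ times, so $\|w\|_\alpha=K^{1/\alpha-1}\gamma_\alpha/\gamma_1$. Apply \eqref{eq:sandwich} and \eqref{eq:Gw} at $t=d/\gamma_1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:range}]
Put $a=2p-1$, and let $G$ be uniform on $[-1,1]$. Then $\psi=2F-1$ is concave, so \eqref{eq:concave} gives
\begin{equation}\label{eq:uniform}
P_K\le\Pr[\bar U_K\le a]=\tfrac12+\tfrac12\Pr[|\bar U_K|\le a].
\end{equation}
Equality holds for uniform $Z$. By the Irwin--Hall formula, this is the upper bound in \eqref{eq:range}. The lower bound follows from
\[
2P_K-1=\Pr[|\bar Z_K|<d]\ge\Pr[|Z|<d]^K=a^K .
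\]

For $R\ge d/a$, put $\theta=(a-d/R)/(1-d/R)$. Let $Z$ be uniform on $[-d,d]$ with probability $\theta$, and uniform on $[-R,R]$ otherwise. Then $Z$ is SU and $F(d)=p$. The OEP is continuous in $R$ and equals the upper bound at $R=d/a$.

Conditionally on some summand coming from the second component, $Z_1+\dots+Z_K$ has density at most $1/(2R)$. Hence
\[
2P_K-1\le\theta^K+Kd/R\longrightarrow a^K\qquad(R\to\infty).
\]
So all intermediate values occur.

If $Z$ has a log-concave density, then $1-F$ is log-concave. With the Laplace reference, $\psi=-\log(2-2F)$ is therefore convex. The lower bound in \eqref{eq:sandwich} becomes \eqref{eq:laplace}. It is an equality for Laplace $Z$, because $\psi$ is then linear.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:beta}}\label{app:beta}

\begin{proof}
For $K=1$, the claim is $x\le B_m(x)$, which holds by concavity. Let $K\ge2$. Let $r$ be the density of $S=U_2+\dots+U_K$, which is bounded and log-concave.

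\emph{Step 1: replacing one summand.} Let $V$ be independent of $S$ with density $\frac34(1-u^2)$ on $[-1,1]$. (This is the zero-bias construction of~\cite{GR}.) For $t\in[0,1]$, we have $\Pr[|V|\le t]=(3t-t^3)/2\ge t$. So $V$ is more peaked than $U_1$, and Proposition~\ref{prop:known} gives
\begin{equation}\label{eq:replace}
\Pr[|\bar U_K|\le x]\le\Pr[|S+V|/K\le x].
\end{equation}
The density of $S+V$ is proportional to
\[
T(s)=\int_{-1}^1(1-u^2)\,r(s-u)\,du .
\]
This function is positive and $C^1$ on $(-K,K)$, with
\[
T'(s)=-2\int_{-1}^1u\,r(s-u)\,du .
\]

Fix $x\in(0,1)$ and $s=Kx$. Let $q$ be the probability density on $[-1,1]$ proportional to $r(s-u)$. It is log-concave, and it is the conditional density of $U_1$ given $U_1+S=s$. By exchangeability, its mean is $s/K=x$. This holds for almost every $s$, and hence for every $s$ by continuity. Therefore
\begin{equation}\label{eq:score}
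-\frac{T'(Kx)}{T(Kx)}=\frac{2x}{\int(1-u^2)\,q(u)\,du}.
\end{equation}

\emph{Step 2: bounding the denominator.} Choose $\lambda>0$ with $\coth\lambda-1/\lambda=x$. The density $q_\lambda(u)=\lambda e^{\lambda u}/(2\sinh\lambda)$ on $[-1,1]$ has mean $x$ and second moment $1-2x/\lambda$.

We use the standard two-crossing argument. Unless $q=q_\lambda$ almost everywhere, log-concavity of $q/q_\lambda$ makes $\{q>q_\lambda\}$ an interval with endpoints $u_1<u_2$. Then
\[
(u-u_1)(u-u_2)\bigl(q(u)-q_\lambda(u)\bigr)\le0\quad\text{on }[-1,1].
\]
The two densities have the same mass and mean, so integration gives $\int u^2q\le\int u^2q_\lambda$. Hence $\int(1-u^2)q\ge2x/\lambda$, and the right side of \eqref{eq:score} is at most $\lambda$.

Next, we verify the classical estimate $\lambda\le3x/(1-x^2)$. Substituting $x=\coth\lambda-1/\lambda$ gives
\begin{align*}
&\lambda\sinh^2\!\lambda\,\bigl(3x-\lambda(1-x^2)\bigr)\\
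&\qquad=\lambda\sinh\lambda\cosh\lambda+\lambda^2-2\sinh^2\!\lambda\\
&\qquad=\sum_{j\ge3}\Bigl(\frac j2-1\Bigr)\frac{(2\lambda)^{2j}}{(2j)!}\ge0 .
\end{align*}

\emph{Step 3: comparing densities.} Since $2m\ge3K$, Step~2 yields
\[
\frac{d}{dx}\log T(Kx)\ge-\frac{3Kx}{1-x^2}\ge\frac{d}{dx}\log(1-x^2)^m .
\]
So the ratio of the density of $|S+V|/K$ to the density $B_m'$ is nondecreasing on $(0,1)$. It follows that $\Pr[|S+V|/K\le x]\le B_m(x)$. Together with \eqref{eq:replace}, this proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:three}}\label{app:three}

Let $\Lambda(x)=-\log(1-x^2)$. We use Wallace's bounds~\cite{Wallace} in the following form. For $m\ge0$ and $0\le x<1$,
\begin{equation}\label{eq:wallace}
\begin{split}
\Phi\Bigl(\sqrt{(2m+\tfrac32)\Lambda(x)}\Bigr)&\le\frac{1+B_m(x)}2\\
&\le\Phi\Bigl(\sqrt{(2m+2)\Lambda(x)}\Bigr).
\end{split}
\end{equation}
To check them, let $Y$ have distribution function $B_m$. Then $\Lambda(Y)$ has density proportional to $e^{-(m+1)z}(1-e^{-z})^{-1/2}$. The square of its ratio to the density of $\chi_1^2/N$ is proportional to $ze^{(N-2m-2)z}/(1-e^{-z})$. For $N=2m+2$, this is increasing. For $N=2m+\frac32$, it equals $z/(2\sinh(z/2))$ and is decreasing. The resulting stochastic orders are \eqref{eq:wallace}.

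\begin{proof}
If $p=1$, both OEPs equal $1$. Otherwise, $n>3K$ means $m\ge3K/2$. By \eqref{eq:uniform}, Lemma~\ref{lem:beta}, and \eqref{eq:Q},
\[
2P_K-1\le\Pr[|\bar U_K|\le a]\le B_m(a)=2Q_n-1 .
\]

Conversely, let $Z$ be uniform on $[-1,1]$, so that $a=d$. Suppose that $Q_n\ge P_K$ for all $d\in(0,1)$. Then a variable $Y$ with distribution function $B_m$ is stochastically smaller than $|\bar U_K|$. Comparing second moments gives $1/(n+2)\le1/(3K)$, that is, $n\ge3K-2$.

If $n=3K-2$, the second moments agree, and so the two laws coincide. Their tails at $d\to1$ have orders $(1-d)^{m+1}$ and $(1-d)^K$. Hence $n=2K-1$, which forces $K=1$. This proves $n\ge3K-1$ for $K\ge2$. For $K=2$, the value $n=5$ also fails, because $B_2'(0)=15/8$ whereas $|\bar U_2|$ has density $2$ at $0$.

Now let $\Phi^{-1}\circ F$ be concave, and put $t=\Phi^{-1}(p)$. By \eqref{eq:concave}, $P_K\le\Phi(\sqrt K\,t)$. For independent standard normal $N_1$ and $N_2$,
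\begin{align*}
a^2&=\Pr[|N_1|\le t,\ |N_2|\le t]\\
&\ge\Pr[N_1^2+N_2^2\le t^2]=1-e^{-t^2/2}.
\end{align*}
So $\Lambda(a)\ge t^2/2$. For $n>2K$, \eqref{eq:Q} and \eqref{eq:wallace} give $Q_n\ge\Phi(t\sqrt{n/2})\ge P_K$.

For standard normal $Z$ and $d\to\infty$, we have
\[
1-Q_n\ge(1-p)^{m+1}=e^{-(m+1+o(1))d^2/2},
\]
whereas $1-P_K=e^{-(K+o(1))d^2/2}$. Hence $m+1\ge K$ is necessary, that is, $n\ge2K-1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:additive}}\label{app:additive}

\begin{proof}
Here $Z=\xi-\xi'$, with $\xi$ and $\xi'$ i.i.d.\ of law $\mu$. Put $a=\Pr[|Z|<d]$, which is positive. If $a=1$, both OEPs equal $1$, so let $a<1$. By symmetry, $p=(1+a)/2$ and $2P_K-1=\Pr[|\bar Z_K|<d]$.

Sign averaging succeeds whenever at least $m+1$ of the $Z_k$ are below $d$. Thus $Q_n\ge(1+B_m(a))/2$, and \eqref{eq:wallace} gives
\begin{equation}\label{eq:Qlow}
Q_n\ge\Phi\bigl(\sqrt{n\Lambda(a)}\bigr).
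\end{equation}

\emph{Case 1: $a\ge0.23$.} The function $2(1+a)(1-a^2)^{17}$ is decreasing for $a>1/35$, and it is below $0.98$ at $a=0.23$. Hence $(1-a^2)^{18}\le(1-a)/2=\Pr[Z\ge d]$. Using \eqref{eq:Qlow}, the bound $1-\Phi(z)\le e^{-z^2/2}$, and $n\ge36K$, we obtain
\[
1-Q_n\le(1-a^2)^{n/2}\le\Pr[Z\ge d]^K\le1-P_K .
\]

\emph{Case 2: $a<0.23$.} We first prove an estimate in the spirit of~\cite{AY}:
\begin{equation}\label{eq:shift}
\Pr[|Z-z|<d/2]\le a\qquad\text{for all }z\in\R .
\end{equation}
Let $D=\{(u,v):|u-v-z|<d/2\}$, and define
\begin{align*}
A(u)&=\mu\{v:(u,v)\in D\},\\
C(v)&=\mu\{u:(u,v)\in D\},\\
N(u)&=\mu((u-d,u+d)).
\end{align*}
On $D$, we have $C(v)\le N(u)$ and $A(u)\le N(v)$. Also, $A(u)$ and $C(v)$ are positive $\mu\otimes\mu$-almost everywhere on $D$. There,
\[
2\le\frac{C(v)}{A(u)}+\frac{A(u)}{C(v)}\le\frac{N(u)}{A(u)}+\frac{N(v)}{C(v)}.
\]
Integration over $D$ gives $2(\mu\otimes\mu)(D)\le2\int N\,d\mu=2a$, which is \eqref{eq:shift}.

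Let $W_k=Z_k+(d/2)U_k$, with the $U_k$ independent of the $Z_k$. By \eqref{eq:shift}, $W_k$ has a density $\rho\le a/d$. Let $\rho^*$ be its symmetric decreasing rearrangement. The Brascamp--Lieb--Luttinger inequality~\cite{BLL} states that, for nonnegative functions $f_j$ on $\R$ and linear forms $L_j$, the integral $\int\prod_jf_j(L_jy)\,dy$ does not decrease when each $f_j$ is replaced by $f_j^*$. Hence $\Pr[|\bar W_K|\le3d/2]$ does not decrease when $\rho$ is replaced by $\rho^*$.

Since $\rho^*\le a/d$, the variable $(d/2a)U_1$ is more peaked than an SU variable with density $\rho^*$. Proposition~\ref{prop:known}, Lemma~\ref{lem:beta}, and \eqref{eq:wallace} now give
\begin{align*}
2P_K-1&\le\Pr[|\bar W_K|\le3d/2]\le\Pr[|\bar U_K|\le3a]\\
&\le B_{3K/2}(3a)\le2\Phi\Bigl(\sqrt{(3K+2)\Lambda(3a)}\Bigr)-1 .
\end{align*}
The convex function $(1-y)^{12}-(1-9y)$ vanishes at $y=0$. It is negative at $y=0.23^2$, since $0.9471^{12}<0.521<0.5239$. So it is nonpositive in between, which means $\Lambda(3a)\le12\Lambda(a)$. Therefore
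\[
P_K\le\Phi\bigl(\sqrt{(36K+24)\Lambda(a)}\bigr)\le Q_n
\]
by \eqref{eq:Qlow}.

\emph{Lower bound on the factor.} Let $\xi=\pm1$ with equal probabilities, and take $2-2/K<d<2$. Explicit averaging fails only if every $Z_k$ equals $2$, so $1-P_K=4^{-K}$. By Stirling's formula,
\[
1-Q_n=\Pr[\mathrm{Bin}(n,\tfrac14)\ge m+1]=(3/4)^{n/2+o(n)}.
\]
Thus $Q_n\ge P_K$ requires $n\ge\bigl(2\log4/\log(4/3)-o(1)\bigr)K$ as $K\to\infty$.
\end{proof}

\end{document}
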